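# STABLE HARMONIC MAPS INTO $S^k$, $k\ge3$, IN LOW DIMENSIONS: REGULARITY WITHOUT STATIONARITY AND THE LIMITS OF ALOUGES' ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed grid, Alouges' algorithm for maps from a domain of $\mathbf R^d$ into $S^{l-1}$ converges to a discrete harmonic map. We study these limits as the grid is refined. Assume $l\ge4$ and either $2\le d\le\min(l-1,5)$, or $d=6$ and $l\ge12$. We prove that every stable weakly harmonic map is smooth, with no stationarity assumption, and that stable discrete harmonic maps satisfy an interior gradient bound independent of the mesh size. Consider next a bounded convex or $C^1$ domain with $C^2$ boundary data. For almost every initial guess, the outputs of the algorithm converge along subsequences, uniformly and in $H^1$, to smooth stable harmonic maps. If all stable harmonic maps with these data are strictly stable, they are finite in number. On fine grids they are then in bijection with the attracting fixed points of the algorithm, and the asymptotic linear rate is bounded independently of the mesh.

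*Key words and phrases.* Stable harmonic maps, Alouges' algorithm, Caccioppoli inequality, finite differences, spurious local minimizers.

## 1. Introduction.

We are concerned with the computation of harmonic maps from a domain $\Omega\subset\mathbf R^d$, $d\ge2$, into the sphere $S^{l-1}$. These are the critical points of $\mathcal D(u)=\frac12\int|\nabla u|^2$, and they solve

$$-\Delta u=|\nabla u|^2u. \tag{1}$$

Alouges [1] proposed the following iteration. Given $u_n$, let $v_n$ minimize $\mathcal D(u_n+v)$ among the fields $v$ which vanish on the boundary and satisfy $u_n\cdot v=0$. Then set

$$u_{n+1}=\frac{u_n+v_n}{|u_n+v_n|}. \tag{2}$$

Using a Łojasiewicz inequality, Merlet and Nguyen [20, Theorem 6.4] proved that on a finite difference grid of size $h$ the whole sequence converges to a discrete harmonic map $\varphi^h$.

Their theorem does not tell what $\varphi^h$ approximates. Bounded energy sequences of discrete harmonic maps accumulate weakly at weak solutions of (1), see Bartels [2], but for $d\geq3$ such solutions may be discontinuous everywhere [21]. The regularity theory of minimizers is not available either, since a descent method need not find a minimizer.

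We will see that, for almost every initial guess, the algorithm finds a *stable* critical point, that is, one with non-negative second variation. The existing regularity theory for stable maps [11, 17, 15] also assumes *stationarity*, that is, criticality under deformations of the domain. This assumption provides the monotonicity formula. A grid has no such deformations, so we need a theory based on stability alone. Our main hypothesis is

$$l\ge4\qquad\text{and}\qquad \frac{l-3}{l-1}\,(d-1)>\frac{(d-2)^2}{4}. \tag{H1}$$

It holds exactly when $l\ge4$ and either $d\le\min(l-1,5)$, or $d=6$ and $l\ge12$. In particular it covers $S^3$-valued maps in dimensions two and three.

**Result 1.** *Under* (H1), *every stable weakly harmonic map is smooth. For $l\ge4$ and arbitrary $d$, it is smooth outside a closed set of zero $\mathcal H^{d-2}$ measure.*

**Result 2.** *Under* (H1), *every stable discrete harmonic map satisfies $|\nabla u|(x)\le C/\mathrm{dist}(x,\partial\Omega)$, where $C$ only depends on $d$ and $l$. In particular, stable harmonic maps from $\mathbf Z^d$ into $S^{l-1}$ are constant.*

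**Result 3.** *Assume* (H1), *that $\Omega$ is bounded and either convex or $C^1$, and that the boundary data are $C^2$. For each $h$, take the initial guess outside a suitable null set. As $h\to0$, the limits $\varphi^h$ converge along subsequences, uniformly and in $H^1$, to stable harmonic maps which are smooth in $\Omega$.*

*If moreover all stable harmonic maps with these data are strictly stable, there are finitely many of them, say $K$. For small $h$ there are then exactly $K$ stable discrete harmonic maps, and the algorithm converges linearly to one of them, with an asymptotic factor at most $\rho<1$, where $\rho$ is independent of $h$.*

For $3\le d\le5$ the condition $l>d$ is optimal, since singular minimizers exist when $3\le l\le d$. In particular these results do not hold for $S^2$-valued maps in three dimensions. Remark 4.5 lists the cases that we leave undecided.

Let us compare with earlier work. Schoen and Uhlenbeck [22] used the second variation to improve the regularity of minimizers into spheres. Hong and Wang [11], Lin and Wang [17] and recently Li [15] treated stable stationary maps. For $d\le5$, Result 1 gives the range of [17] without stationarity. On lattices, Garban and de Montgolfier [8] develop a regularity theory for energy minimizing maps. Bartels, Palus and Wang [3] construct finite element solutions near a given regular, strictly stable harmonic map and estimate the error. Result 3 adds that no other stable discrete solution exists.

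Several of our tools are borrowed. Averaging the second variation over conformal vector fields of the sphere is classical [22], and it has been used on graphs in [18, 19]. Deducing Hölder bounds from stability with singular weights is in the spirit of [5]. The blow-up arguments follow [9, 6], and the avoidance of saddle points follows [14]. The new step is to correct the conformal fields by infinitesimal rotations with variable coefficients. This yields a Caccioppoli inequality, and a radial inequality which replaces the monotonicity formula.

Section 2 contains the notation and the Caccioppoli inequality. Section 3 deals with the continuous case. Estimates which are uniform in $h$ are obtained in Section 4 for the interior and in Section 5 for the boundary. We return to the algorithm in Section 6.

## 2. Stable harmonic maps.

We work with a mesh size $h\ge0$, where $h=0$ stands for the continuous problem. For $h>0$, functions are defined on a translate of $h\mathbf Z^d$ and extended as constants on the cubes of side $h$ centered at the nodes. Writing $y\sim x$ for neighboring nodes, we set

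$$\Delta f(x)=\frac1{h^2}\sum_{y\sim x}(f_y-f_x),\qquad \nabla f\cdot\nabla k\,(x)=\frac1{2h^2}\sum_{y\sim x}(f_y-f_x)\cdot(k_y-k_x).$$

Then $\frac12\int|\nabla u|^2$ is the discrete energy of [20]. For every $h\ge0$ we have

$$\Delta(f\cdot k)=f\cdot\Delta k+k\cdot\Delta f+2\nabla f\cdot\nabla k,\qquad \int\nabla f\cdot\nabla k=-\int f\cdot\Delta k,$$

the second identity holding for compactly supported $f$.

We write $Df$ for the forward and backward difference quotients of $f$, or for its derivatives if $h=0$. When we write $h_j\to0$, the value $h_j=0$ is allowed. Convergence in $H^1$ (resp. $C^1$) means that $f_j$ and $Df_j$ converge in $L^2$ (resp. uniformly) to $f$ and its derivatives. We use freely the discrete Rellich theorem: a sequence bounded in $H^1$ has a subsequence which converges in $L^2_{loc}$, with $Df_j$ converging weakly.

If $h=0$, a *test function* is an element of $H^1\cap L^\infty$ with compact support in $\Omega$. If $h>0$, it is a finitely supported function vanishing at the nodes outside $\Omega$.

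**Definition 2.1.** For $h=0$, a *harmonic map* in $\Omega$ is a weak solution $u\in H^1_{loc}(\Omega,S^{l-1})$ of (1). For $h>0$, it is a grid function with $|u|\le1$, which takes values in $S^{l-1}$ at the nodes of $\Omega$ and at their neighbors, and solves (1) at the nodes of $\Omega$. We set

$$\lambda:=|\nabla u|^2,\qquad Q_u(\xi):=\int|\nabla\xi|^2-\lambda|\xi|^2,$$

for scalar, vector or matrix valued $\xi$. The map $u$ is *stable* if $Q_u(\xi)\ge0$ for every test function $\xi$ with $\xi\cdot u=0$.

Such fields $\xi$ are called tangent, and on them $Q_u$ is the second variation of the energy. If $h=0$ and $u\in H^1(\Omega)$, all of $H^1_0\cap L^\infty$ may be used as test functions, by density. For $l\ge4$ we put

$$\sigma:=\frac{l-3}{l-1},\qquad\kappa:=1+\frac1\sigma=\frac{2(l-2)}{l-3}.$$

**Lemma 2.2.** *Let $u$ be stable and let $b$ be any $\mathbf R^l$-valued test function. Then*

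$$\int|\nabla b|^2+(l-2)\,Q_u(u\cdot b)\ \ge\ 0. \tag{3}$$

*Proof.* Let $s=u\cdot b$ and $M=b\otimes u-sI$. The columns $u_ib-se_i$ of $M$ are tangent, so $Q_u(M)\ge0$. Since $\operatorname{tr}(b\otimes u)=s$, we have

$$Q_u(M)=Q_u(b\otimes u)+(l-2)Q_u(s).$$

For $h=0$, $|\nabla(b\otimes u)|^2=|\nabla b|^2+\lambda|b|^2$. For $h>0$ and $c=u_x\cdot u_y\le1$,

$$|b_x\otimes u_x-b_y\otimes u_y|^2=c\,|b_x-b_y|^2+(1-c)(|b_x|^2+|b_y|^2),$$

and $\lambda(x)=h^{-2}\sum_{y\sim x}(1-u_x\cdot u_y)$. In both cases $Q_u(b\otimes u)\le\int|\nabla b|^2$. □

**Proposition 2.3.** *Let $l\ge4$, let $u$ be stable, let $G\in C^2(\mathbf R^d,\mathbf R^l)$ and set $\beta=u-G$. If $\zeta$ is Lipschitz and $\zeta\beta$ is a test function, then*

$$\int|\nabla(\zeta\beta)|^2\le\kappa\int|\nabla\zeta|^2|\beta|^2+\kappa\int\zeta^2|\beta|\big(|\nabla u||\nabla G|+|\Delta G|\big). \tag{4}$$

*Proof.* For $k=\beta$ or $k=f:=u\cdot\beta$, we have

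$$\int|\nabla(\zeta k)|^2\le-\int\zeta^2k\cdot\Delta k+\int|\nabla\zeta|^2|k|^2. \tag{5}$$

For $h=0$ this is an equality. For $h>0$ it follows from

$$|\zeta_xk_x-\zeta_yk_y|^2=(k_x-k_y)\cdot(\zeta_x^2k_x-\zeta_y^2k_y)+(\zeta_x-\zeta_y)^2k_x\cdot k_y.$$

Now $f=1-u\cdot G$, and (1) gives in $\Omega$

$$-\Delta\beta=\lambda u+\Delta G,\qquad-\Delta f-\lambda f=-\lambda+2\nabla u\cdot\nabla G+u\cdot\Delta G.$$

We add the two inequalities (5). The terms $\pm\int\zeta^2\lambda f$ cancel, and since $|f|\le|\beta|$ we obtain

$$\int|\nabla(\zeta\beta)|^2+Q_u(\zeta f)\le2\int|\nabla\zeta|^2|\beta|^2+2\int\zeta^2|\beta|\big(|\nabla u||\nabla G|+|\Delta G|\big).$$

By (3) with $b=\zeta\beta$, the left hand side is at least $\frac{l-3}{l-2}\int|\nabla(\zeta\beta)|^2$. □

Taking $G$ constant gives a Caccioppoli inequality. If $u$ is stable in $B_r(x)$ and $h/r$ is below a dimensional constant, then

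$$\int_{B_{r/2}(x)}\lambda\ \le\ \frac C{r^2}\int_{B_r(x)}|u-p|^2\qquad\forall p\in\mathbf R^l. \tag{6}$$

In particular, stability alone bounds the energy locally.

## 3. The continuous case.

We start with a lemma on functions of one variable, which will also serve at the boundary.

**Lemma 3.1.** *Assume* (H1). *Let $e,V\ge0$ be functions on $(0,1/2)$ such that $e\,r^{d-1}$ is integrable, $V$ is locally absolutely continuous and $V\le r^2e/(d-1)$. Assume that*

$$\sigma\int(\zeta^2e+\zeta\zeta'V')\,r^{d-1}dr\ \le\ \int\zeta'^2\,V\,r^{d-1}dr \tag{7}$$

*for every Lipschitz $\zeta$ which is constant near $0$ and vanishes near $1/2$. Then there exist $\alpha,C>0$, only depending on $d$ and $l$, such that*

$$\int_0^{1/4}e\,r^{1-2\alpha}\,dr\le C\int_0^{1/2}e\,r^{d-1}dr.$$

*Proof.* By (H1) we may choose $\alpha>0$ so that $\gamma:=\frac{d-2}2+\alpha$ satisfies $\gamma^2+2\sigma\gamma\alpha<\sigma(d-1)$. Let $\eta$ be a smooth cut-off function equal to $1$ on $[0,1/4]$, and take $\zeta=\eta\max(r,\varepsilon)^{-\gamma}$. On $(\varepsilon,1/4)$,

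$$\zeta^2r^{d-1}=r^{1-2\alpha},\qquad\zeta\zeta'r^{d-1}=-\gamma r^{-2\alpha},\qquad\zeta'^2r^{d-1}=\gamma^2r^{-1-2\alpha}.$$

We integrate the term containing $V'$ by parts on $(\varepsilon,1/2)$. The boundary term $\gamma\varepsilon^{-2\alpha}V(\varepsilon)$ is non-negative, so (7) gives

$$\sigma\int_\varepsilon^{1/4}e\,r^{1-2\alpha}\,dr\le(\gamma^2+2\sigma\gamma\alpha)\int_\varepsilon^{1/4}V\,r^{-1-2\alpha}\,dr+C\int_{1/4}^{1/2}V\,dr. \tag{8}$$

Since $V\le r^2e/(d-1)$, the first term on the right is absorbed by the left hand side. We conclude by letting $\varepsilon\to0$. □

**Theorem 3.2.** *Assume* (H1) *and $h=0$. If $u$ is stable in $B_1$, then*

$$\int_{B_r}|\nabla u|^2\le C\,r^{d-2+2\alpha}\qquad\text{for }r\le1/4, \tag{9}$$

*with $C,\alpha>0$ only depending on $d$ and $l$. Every stable harmonic map is smooth.*

*Proof.* Let $m(r)$ and $e(r)$ be the means of $u$ and $\lambda$ over $\partial B_r$. Let $V=1-|m|^2$, which is the mean of $|u-m|^2$. The Poincaré inequality on spheres gives $V\le r^2e/(d-1)$. We prove (7).

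Let $\zeta$ be as in Lemma 3.1 and define a radial field $a$ by

$$a'=m\zeta'-\sigma\zeta m',\qquad a=0\ \text{ for }r\ge1/2.$$

We have $\nabla a\in L^2$ because $|m'|^2\le e$, and an integration by parts shows that $a$ is bounded. So $b=\zeta u-a$ is a test function. Integrating first over spheres, we get

$$\int|\nabla b|^2=\int\zeta'^2+\zeta^2\lambda+|a'|^2-2(m\zeta'+\zeta m')\cdot a'. \tag{10}$$

Next we expand $Q_u(u\cdot b)=Q_u(\zeta-u\cdot a)$, writing $Q_u(\cdot,\cdot)$ for the associated bilinear form. For a scalar test function $\chi$, we test (1) with $\chi a$ and find

$$Q_u(\chi,u\cdot a)=\int\partial_r\chi\,(u\cdot a')-\chi\,\partial_ru\cdot a'.$$

The choices $\chi=\zeta$ and $\chi=u\cdot a$ give

$$Q_u(\zeta,u\cdot a)=\int(m\zeta'-\zeta m')\cdot a',$$

$$Q_u(u\cdot a)=\int(u\cdot a')^2+\sum_{i,j}\int(u_i\partial_ru_j-u_j\partial_ru_i)\,a_ja_i'.$$

The last sum vanishes. Indeed, the radial field $a_j\nabla a_i$ is the gradient of a radial function of $H^1_0(B_{1/2})$, while $u_i\nabla u_j-u_j\nabla u_i$ is divergence free by (1). Therefore

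$$Q_u(u\cdot b)\le\int\zeta'^2-\zeta^2\lambda+|a'|^2-2(m\zeta'-\zeta m')\cdot a'. \tag{11}$$

We insert (10) and (11) in (3) and divide by $l-1$:

$$0\le\int\zeta'^2-\sigma\zeta^2\lambda+|a'|^2-2(m\zeta'-\sigma\zeta m')\cdot a'=\int\zeta'^2-\sigma\zeta^2\lambda-|m\zeta'-\sigma\zeta m'|^2.$$

Since $V'=-2m\cdot m'$, the last square equals $(1-V)\zeta'^2+\sigma\zeta\zeta'V'+\sigma^2\zeta^2|m'|^2$. This proves (7).

Lemma 3.1 and (6) with $p=0$ now yield (9). Applying (9) on every ball and using Morrey's lemma, we see that stable maps are Hölder continuous. Continuous weakly harmonic maps are smooth [10]. □

## 4. Interior estimates.

Let

$$U(x,r):=r^{-d}\min_{p\in\mathbf R^l}\int_{B_r(x)}|u-p|^2.$$

The next two statements hold in every dimension, and the constants only depend on $d$ and $l$.

**Lemma 4.1.** *Let $l\ge4$. There exist $\varepsilon_0,h_0,C>0$ with the following property. If $u$ is stable in $B_1$, $0\le h\le h_0$ and $U(0,1)\le\varepsilon_0$, then*

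$$|Du(x)|\le C,\qquad|Du(x)-Du(x')|\le C|x-x'|^{1/2}$$

*for all nodes (all points if $h=0$) $x,x'\in B_{1/8}$.*

*Proof.* We first claim that there exist $\theta,\varepsilon_1,h_1>0$ such that $h\le h_1$ and $U(0,1)\le\varepsilon_1$ imply $U(0,\theta)\le\theta^{3/2}U(0,1)$.

If this fails for a given $\theta\le1/8$, there are counterexamples $u_j$ with $h_j\to0$ and $t_j^2:=U(0,1)\to0$. Let $v_j=(u_j-p_j)/t_j$, where $p_j$ is the mean of $u_j$ on $B_1$. By (6), $v_j$ is bounded in $H^1(B_{1/2})$, and

$$-\Delta v_j=t_j|\nabla v_j|^2u_j\longrightarrow0\quad\text{in }L^1(B_{1/2}).$$

A subsequence converges in $L^2(B_{1/4})$ to a harmonic function of $L^2$ norm at most $1$. For such a function $U(0,\theta)\le C\theta^2$. This is a contradiction if $\theta$ is chosen with $C\theta^2<\theta^{3/2}$.

Now take $\varepsilon_0=2^{-d}\varepsilon_1$ and $h_0$ small. Iterating the claim at any $x\in B_{1/2}$ gives $U(x,r)\le Cr^{3/2}$ for $Ch\le r\le1/2$. By (6),

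$$\int_{B_r(x)}\lambda\le Cr^{d-1/2}\qquad\text{for }h\le r\le1/4.$$

Let $\eta\in C_c^\infty(B_{2/5})$ be equal to $1$ on $B_{1/4}$ and let $F=-\Delta(\eta u)$. Then $|F|\le C(1+\lambda)$, so $\int_{B_r(x)}|F|\le Cr^{d-1/2}$ for all $x$ and all $r\ge h$.

We have $\eta u=\Gamma*F$, where $\Gamma$ is the fundamental solution of $-\Delta$. It satisfies

$$|D\Gamma(x)|\le C(|x|+h)^{1-d},\qquad|DD\Gamma(x)|\le C(|x|+h)^{-d}.$$

For $h>0$ these bounds follow from the expansions in [13, Theorems 4.3.1 and 4.4.4]. Summing over dyadic annuli gives $|D(\eta u)|\le C$. For $\delta=|x-x'|$, the region within distance $C\delta$ of $x$ contributes at most $C\delta^{1/2}$ to $D(\eta u)(x)-D(\eta u)(x')$. An annulus of radius $r\ge C\delta$ contributes at most $C\delta r^{-1/2}$. The Hölder bound follows. □

**Theorem 4.2.** *Let $l\ge4$ and let $u_j$ be stable in $\Omega$, with mesh sizes $h_j\to0$. Then a subsequence converges in $H^1_{loc}(\Omega)$ to a stable harmonic map $u$. This map is smooth outside a relatively closed set $\Sigma$ with $\mathcal H^{d-2}(\Sigma)=0$, and the convergence holds in $C^1_{loc}(\Omega\setminus\Sigma)$.*

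*Proof.* By (6), a subsequence converges in $L^2_{loc}$, and weakly in $H^1_{loc}$, to some $u$. Let $\Sigma$ be the set of points $x$ at which the limit map satisfies $U(x,r)\ge\varepsilon_0$ for all $r<\mathrm{dist}(x,\partial\Omega)$. This set is closed in $\Omega$. Near any other point, Lemma 4.1 applies to $u_j$ for large $j$ and gives convergence in $C^1$.

On $\Sigma$, the Poincaré inequality gives $r^{2-d}\int_{B_r(x)}|\nabla u|^2\ge c>0$ for all small $r$. Hence $\mathcal H^{d-2}(\Sigma)=0$, see [7, Section 2.4.3].

Let $A\subset\Sigma$ be compact and let $A_r$ be its $r$-neighborhood. We cover $A_r$ by balls $B_{2r}(x_i)$ with $r$-separated centers in $A$. By (6) and the Poincaré inequality,

$$\limsup_j\int_{A_r}|\nabla u_j|^2\le\frac C{r^2}\sum_i\min_p\int_{B_{4r}(x_i)}|u-p|^2\le C\int_{A_{4r}}|\nabla u|^2.$$

The right hand side tends to $0$ with $r$, because $A$ has zero Lebesgue measure. So the convergence is strong in $H^1_{loc}$, and (1) passes to the limit. Outside $\Sigma$, the map $u$ is $C^1$ and therefore smooth.

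For $\psi\in C_c^\infty(\Omega,\mathbf R^l)$, the tangent fields $\psi-(u_j\cdot\psi)u_j$ are bounded and converge in $H^1$ to $\psi-(u\cdot\psi)u$. Thus $Q_u\ge0$ on fields of this form. Any tangent test function is a bounded $H^1$ limit of such fields, so $u$ is stable. □

Applying this theorem to a constant sequence completes the proof of Result 1. We now obtain Result 2.

**Theorem 4.3.** *Assume* (H1). *There exists $C$ such that, for every $h\ge0$, every stable harmonic map in $\Omega$ satisfies*

$$|\nabla u|(x)\le C/\mathrm{dist}(x,\partial\Omega)$$

*at all nodes of $\Omega$ (all points if $h=0$). Stable harmonic maps on the whole grid are constant.*

*Proof.* By scaling we may take $x=0$ and $\Omega=B_1$. By (9), there exists $\theta$ such that $U(0,\theta)\le\varepsilon_0/2$ for all stable maps with $h=0$. By Theorem 4.2, there exists $h_2\in(0,\theta h_0]$ such that $U(0,\theta)\le\varepsilon_0$ for all stable maps with $h\le h_2$. Lemma 4.1, applied in $B_\theta$, then bounds $|\nabla u|(0)$. If $h>h_2$, we simply have $|\nabla u|\le C/h_2$. The last assertion follows by applying the estimate in larger and larger balls. □

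There are two pairs $(d,l)$ with $l\ge4$ for which equality holds in the second condition of (H1). The method still applies to them.

**Proposition 4.4.** *Let $h=0$. If $d=l=4$, the singular points of a stable harmonic map are isolated. If $d=6$ and $l=11$, there are none.*

*Proof.* Let $u$ be stable in $B_1$. The proof of (7) did not use the second condition of (H1), and (8) with $\alpha=0$ gives

$$\int_0^{1/4}\big(r^2e-(d-1)V\big)\frac{dr}r<\infty,$$

where the integrand is non-negative. Let $r_j\to0$. By Theorem 4.2, a subsequence of $u(r_j\,\cdot)$ converges in $H^1_{loc}(\mathbf R^d)$ to a stable map $v$, for which $r^2e=(d-1)V$. Hence $\partial_rv=0$ and equality holds in the Poincaré inequality. This means that $v=m+Ax/|x|$ for a constant vector $m$ and a linear map $A$.

Since $v$ is smooth on $\partial B_1$, Lemma 4.1 shows that $u$ is smooth near $\partial B_{r_j}$ for large $j$. The sequence $(r_j)$ is arbitrary, so $u$ is smooth in a punctured neighborhood of $0$. If $v$ is constant, Lemma 4.1 shows that $0$ is also a regular point.

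If $v$ is not constant, then (1) and $|v|=1$ force $m=0$ and $A$ to be an isometry. For $(d,l)=(6,11)$, pick a unit vector $n$ orthogonal to the range of $A$. Then $Q_v(\zeta n)=\int|\nabla\zeta|^2-5\zeta^2/|x|^2$. This is negative for some $\zeta$, since the Hardy constant of $\mathbf R^6$ is $4$, which contradicts the stability of $v$. □

**Remark 4.5.** For $3\le l\le d$, the singular map $x'/|x'|$, where $x'\in\mathbf R^l$ denotes the first $l$ coordinates, is minimizing [4, 16]. For $d\ge7$ and $l\ge8$, so is $(x'/|x'|,0)$ with $x'\in\mathbf R^7$ [12]. Thus, for $d,l\ge3$, Theorem 3.2 and Proposition 4.4 decide whether all stable maps are smooth, except when $d=6$ and $7\le l\le10$. We do not know the answer in these four cases.

For $d=2$ and $l=3$, the estimates (6) and (9) fail. Indeed, the holomorphic maps $z\mapsto Rz$ into the Riemann sphere are stable and concentrate their energy as $R\to\infty$.

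## 5. Estimates up to the boundary.

In this section we assume (H1) and

$$\begin{gathered}\Omega\text{ is bounded, and convex or of class }C^1;\\ g\in C_c^2(\mathbf R^d,\mathbf R^l),\quad|g|\le1,\quad|g|=1\text{ near }\partial\Omega.\end{gathered}\tag{H2}$$

Let $M_0$ be the set of maps $u\in H^1(\mathbf R^d,\mathbf R^l)$ with $|u|=1$ in $\Omega$ and $u=g$ outside $\Omega$. For small $h>0$, let $M_h$ be the set of functions on $h\mathbf Z^d$ which satisfy the same conditions at the nodes. We set $\mathcal D_h(u)=\frac12\int_{\mathbf R^d}|\nabla u|^2$, and we denote by $\mathcal S_h$ the set of elements of $M_h$ which are stable harmonic maps in $\Omega$. Constants may now depend on $\Omega$ and $g$.

**Lemma 5.1.** *Let $W(y,r):=r^{-d}\int_{B_r(y)}|u-g|^2$. There exist $\theta\in(0,1)$ and $r_0,h_3,C>0$ such that*

$$W(y,\theta r)\le\tfrac12W(y,r)+Cr^2$$

*whenever $u\in\mathcal S_h$, $y\in\partial\Omega$, $r\le r_0$ and $h\le h_3r$.*

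*Proof.* Suppose that this fails for some $\theta\le1/4$, to be fixed below. Then there are sequences with $r_j\to0$, $h_j/r_j\to0$ and

$$W(y_j,\theta r_j)>\tfrac12t_j^2+jr_j^2,\qquad t_j^2:=W(y_j,r_j).$$

The left hand side is at most $\theta^{-d}t_j^2$, so $r_j/t_j\to0$. We rescale $B_{r_j}(y_j)$ to $B_1$ and set $\beta_j=(u_j-g)/t_j$. The rescaled data satisfy $|\nabla g|\le Cr_j$ and $|\Delta g|\le Cr_j^2$.

Fix $\zeta\in C_c^\infty(B_1)$. Since $|u_j-g|\le2$, we have pointwise

$$|\zeta||\nabla u_j|\le t_j|\nabla(\zeta\beta_j)|+2|\nabla\zeta|+|\zeta||\nabla g|.$$

Hence (4) with $G=g$ gives

$$\int|\nabla(\zeta\beta_j)|^2\le\kappa\int|\nabla\zeta|^2|\beta_j|^2+C_\zeta\Big(r_j\|\nabla(\zeta\beta_j)\|_{L^2}+\frac{r_j}{t_j}\Big).$$

So a subsequence converges in $L^2_{loc}(B_1)$, and weakly in $H^1_{loc}(B_1)$, to some $\beta$ with $\|\beta\|_{L^2(B_1)}\le1$ and

$$\int|\nabla(\zeta\beta)|^2\le\kappa\int|\nabla\zeta|^2|\beta|^2. \tag{12}$$

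By approximation, (12) holds for all Lipschitz $\zeta$ with compact support in $B_1$. In particular $\int_{B_{1/2}}|\nabla\beta|^2\le C(d,l)$.

By (H2), $\beta$ vanishes on a half ball. Let $V$ and $e$ be the spherical means of $|\beta|^2$ and $|\nabla\beta|^2$. The first Dirichlet eigenvalue of a hemisphere of $S^{d-1}$ is $d-1$, so $V\le r^2e/(d-1)$. Since $\kappa-1=1/\sigma$, inequality (12) for radial $\zeta$ is exactly (7). Lemma 3.1 then yields

$$\theta^{-d}\int_{B_\theta}|\beta|^2\le C(d,l)\,\theta^{2\alpha}.$$

The left hand side is at least $1/2$ by construction. This is a contradiction for $\theta$ small. □

**Theorem 5.2.** *Assume* (H1) *and* (H2). *For small $h\ge0$, the elements of $\mathcal S_h$ have uniformly bounded energy and are uniformly Hölder continuous (on the nodes, if $h>0$). If $u_j\in\mathcal S_{h_j}$ and $h_j\to0$, a subsequence converges uniformly, in $H^1(\mathbf R^d)$ and in $C^1_{loc}(\Omega)$ to some $\varphi\in\mathcal S_0$, which is smooth in $\Omega$.*

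*Proof.* The energy bound follows from (4) with $\zeta=1$ and $G=g$. Iterating Lemma 5.1 gives $W(y,r)\le Cr^{2\nu}$ for $h/h_3\le r\le r_0$, with some $\nu\in(0,1)$.

Let $x\in\Omega$ be a node, $\delta=\mathrm{dist}(x,\partial\Omega)$ and $t=|u(x)-g(x)|$. By Theorem 4.3, we have $|u-g|\ge t/2$ on a set of measure at least $c(t\delta+h)^d$ around $x$. Comparing with the bound on $W$, we get

$$|u(x)-g(x)|\le C(\delta+h)^{2\nu/(d+2)}. \tag{13}$$

Consider two nodes at a small distance $s\ge h$ from each other. If one of them is at distance at least $\sqrt s$ from $\mathbf R^d\setminus\Omega$, Theorem 4.3 bounds the difference of the values of $u$ by $C\sqrt s$. Otherwise (13) bounds it by $Cs^{\nu/(d+2)}$. This proves the Hölder estimate.

Hence a subsequence of $(u_j)$ converges uniformly, and weakly in $H^1$, to a continuous map $\varphi\in M_0$. By Theorems 4.2 and 3.2, $\varphi$ belongs to $\mathcal S_0$, it is smooth in $\Omega$, and the convergence holds in $C^1_{loc}(\Omega)$. For $\psi\in g+C_c^\infty(\Omega)$, equation (1) gives

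$$\int\nabla u_j\cdot\nabla(u_j-\psi)=\int\lambda_j\,u_j\cdot(u_j-\psi)\le C\|u_j-\psi\|_{L^\infty}.$$

We let $j\to\infty$, and then $\psi\to\varphi$ uniformly and in $H^1$. We obtain $\limsup\int|\nabla u_j|^2\le\int|\nabla\varphi|^2$, so the convergence is strong in $H^1$. □

We call $\varphi\in\mathcal S_0$ *strictly stable* if $Q_\varphi(\xi)>0$ for all non-zero tangent $\xi\in H^1_0(\Omega,\mathbf R^l)$.

**Lemma 5.3.** *Let $u_j\in\mathcal S_{h_j}$ converge to $\varphi$ as in Theorem 5.2, and assume that $\varphi$ is strictly stable. Let $\xi_j$ be test functions with $\int|\nabla\xi_j|^2=1$, converging in $L^2$ to a field $\xi$ with $\xi\cdot\varphi=0$. Then $\liminf Q_{u_j}(\xi_j)>0$.*

*Proof.* Let $u$ be harmonic and let $\chi$ be a scalar test function. Assume that $|u-p|\le\varepsilon\le1$ on the support of $\chi$ and at the neighboring nodes, for some $p\in S^{l-1}$. There we have $u\cdot p\ge1/2$ and

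$$(u_x-u_y)\cdot p=(u_x-u_y)\cdot\big(p-\tfrac12(u_x+u_y)\big),$$

while $\nabla(u\cdot p)=\nabla u\cdot(p-u)$ if $h=0$. Testing (1) with $\chi^2p$, we get

$$\frac12\int\lambda\chi^2\le\int\nabla(u\cdot p)\cdot\nabla(\chi^2)\le2\varepsilon\Big(\int\lambda\chi^2\Big)^{1/2}\Big(\int|\nabla\chi|^2\Big)^{1/2}.$$

The maps $u_j$ are equicontinuous. A partition of unity therefore gives, for every $\varepsilon>0$, all large $j$ and all test functions $\chi$,

$$\int\lambda_j|\chi|^2\le\varepsilon\int|\nabla\chi|^2+C_\varepsilon\int|\chi|^2.$$

The same bound holds for $\lambda=|\nabla\varphi|^2$ and $\chi\in H^1_0$. We apply these bounds to $\xi_j-\xi^*$ and $\xi-\xi^*$, where $\xi^*\in C_c^\infty(\Omega)$ is close to $\xi$ in $H^1_0$. Since $\lambda_j\to\lambda$ in $L^1$, we find $\int\lambda_j|\xi_j|^2\to\int\lambda|\xi|^2$. This limit is $0$ if $\xi=0$. Otherwise it is smaller than $\int|\nabla\xi|^2\le1$. □

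**Theorem 5.4.** *Assume* (H1), (H2), *and that every element of $\mathcal S_0$ is strictly stable. Then $\mathcal S_0=\{\varphi_1,\dots,\varphi_K\}$ is finite. For small $h>0$, $\mathcal S_h$ has exactly $K$ elements $\varphi_i^h$, and $\varphi_i^h\to\varphi_i$ as in Theorem 5.2. Moreover, there exists $\rho<1$, independent of $h$, such that*

$$\int|\nabla\varphi_i^h|^2|\xi|^2\le\rho\int|\nabla\xi|^2 \tag{14}$$

*for all test functions $\xi$ tangent to $\varphi_i^h$.*

*Proof.* If $u\in M_h$ is harmonic and $v\in M_h$, then $u\cdot(v-u)=-\frac12|v-u|^2$ in $\Omega$, and (1) gives

$$\mathcal D_h(v)-\mathcal D_h(u)=\tfrac12Q_u(v-u). \tag{15}$$

*Uniqueness.* Suppose that $u_j\ne v_j$ belong to $\mathcal S_{h_j}$ and that both sequences converge to $\varphi$. Let $\xi_j=(v_j-u_j)/\|\nabla(v_j-u_j)\|_{L^2}$. Since $\xi_j\cdot(u_j+v_j)=0$, a subsequence converges in $L^2$ to a field tangent to $\varphi$. By (15), $Q_{u_j}(\xi_j)+Q_{v_j}(\xi_j)=0$, which contradicts Lemma 5.3.

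Together with the compactness in Theorem 5.2, this shows that $\mathcal S_0$ is finite. It also shows that, for small $h$, each element of $\mathcal S_h$ is close to some $\varphi_i$, and that at most one is close to each $\varphi_i$. If (14) failed, normalizing a sequence of counterexamples would again contradict Lemma 5.3.

*Existence.* Fix $\varphi\in\mathcal S_0$. By (15) and Lemma 5.3 with $u_j=\varphi$, the same normalization argument provides $\delta>0$ such that

$$\mathcal D_0(v)>\mathcal D_0(\varphi)\qquad\text{for }v\in M_0\text{ with }0<\|\nabla(v-\varphi)\|_{L^2}\le\delta.$$

Approximate $\varphi$, uniformly and in $H^1$, by elements of $g+C_c^\infty(\Omega)$. Normalize them in $\Omega$ and restrict them to the grid. A diagonal argument gives maps $\psi^h\in M_h$ converging to $\varphi$ in $H^1$.

Let $u^h$ minimize $\mathcal D_h$ on $\{u\in M_h:\|\nabla(u-\psi^h)\|_{L^2}\le\delta\}$. Every weak limit $v$ of $(u^h)$ lies in $M_0$ and satisfies $\|\nabla(v-\varphi)\|_{L^2}\le\delta$. Moreover,

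$$\mathcal D_0(v)\le\limsup\mathcal D_h(u^h)\le\mathcal D_0(\varphi).$$

Hence $v=\varphi$ and the convergence is strong. For small $h$ the constraint is therefore inactive. So $u^h$ is a local minimizer of $\mathcal D_h$ on $M_h$, and $u^h\in\mathcal S_h$. □

## 6. Application to Alouges' algorithm.

For $h>0$, the set $M_h$ is a finite product of spheres, which we equip with the product of the surface measures. We write the iteration (2) as $u_{n+1}=T(u_n)$, and we denote by $P_u$ the pointwise projection onto $u^\perp$. The increment $v=v(u)$ is the unique test function with $u\cdot v=0$ and

$$P_u\Delta(u+v)=0\quad\text{at the nodes of }\Omega. \tag{16}$$

This is a non-singular linear system for $v$, so $T$ is real analytic. Its fixed points are the discrete harmonic maps. We use the following result [20, Theorem 6.4]: *for every $u_0\in M_h$, the sequence $(u_n)$ converges to a discrete harmonic map.*

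**Proposition 6.1.** *Let $l\ge2$ and $h>0$. For almost every $u_0\in M_h$, the limit of $(u_n)$ is stable.*

*Proof.* We differentiate (16) at a fixed point $u$ in a tangent direction $\xi$. Since $v(u)=0$, we have $dT_u\xi=\xi+dv_u\xi$, and we obtain $P_u\Delta(dT_u\xi)+\lambda\xi=0$. Equivalently,

$$\int\nabla(dT_u\xi)\cdot\nabla\psi=\int\lambda\,\xi\cdot\psi\qquad\text{for all tangent test functions }\psi. \tag{17}$$

Thus $dT_u$ is symmetric and non-negative for the Dirichlet scalar product. The map $u$ is unstable if and only if $dT_u$ has an eigenvalue larger than $1$.

We next show that the preimage under $T$ of a null set is a null set. Let $u$ be a *maximizer* of $\mathcal D_h$ on $M_h$. It is a fixed point, and $u_x\cdot\sum_{y\sim x}u_y\le0$ at each node of $\Omega$. So $\lambda>0$ at these nodes, and $dT_u$ is invertible by (17). As $T$ is analytic and $M_h$ is connected, $T$ is a local diffeomorphism outside a closed null set. The claim follows.

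Now let $u$ be an unstable fixed point. We use a chart with coordinates $(z,w)$, where $w$ corresponds to the eigenvalues larger than $1$ and $z$ to the others. Let the smallest of the former be $1+3\delta$. Choose a closed ball $B$ around $u$ in which $T-dT_u$ is $\delta$-Lipschitz for the norm $\max(|z|,|w|)$.

Suppose that two points of $B$ satisfy $|w-w'|>|z-z'|$. Their images satisfy the same inequality, and $|w-w'|$ is multiplied by at least $1+2\delta$. So their orbits cannot both stay in $B$. Consequently the closed set $N_B$ of points whose orbit stays in $B$ meets each fiber $\{z=\text{const}\}$ at most once. By Fubini's theorem, it is a null set.

The interiors of countably many such balls cover the set of unstable fixed points. If $(u_n)$ converges to an unstable fixed point, then $u_0\in T^{-n}(N_B)$ for some $n$ and one of these balls. This is a countable union of null sets. □

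We can now state Result 3 precisely.

**Theorem 6.2.** *Assume* (H1) *and* (H2). *For each small $h>0$ there is a null set $N_h\subset M_h$ with the following properties. Let $u_0\in M_h\setminus N_h$, and let $\varphi^h$ be the limit of the sequence $(u_n)$ built by* (2).

*1/ The maps $\varphi^h$ have bounded energy, are Hölder continuous, and satisfy $|\nabla\varphi^h|\le C/\mathrm{dist}(\cdot,\partial\Omega)$ at the nodes of $\Omega$, uniformly in $h$ and $u_0$. Every sequence $h_j\to0$ has a subsequence along which $\varphi^{h_j}$ converges uniformly, in $H^1$ and in $C^1_{loc}(\Omega)$ to a stable harmonic map, which is smooth in $\Omega$.*

*2/ If moreover every element of $\mathcal S_0$ is strictly stable, then $\varphi^h$ is one of the maps $\varphi_1^h,\dots,\varphi_K^h$ of Theorem 5.4. Each of these maps attracts an open set of initial guesses, and*

$$\limsup_{n\to\infty}\|\nabla(u_n-\varphi^h)\|_{L^2}^{1/n}\le\rho<1,$$

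*with $\rho$ independent of $h$ and $u_0$.*

*Proof.* Let $N_h$ be the null set given by Proposition 6.1, so that $\varphi^h\in\mathcal S_h$. The first point follows from Theorems 4.3 and 5.2.

For the second point, Theorem 5.4 gives $\varphi^h=\varphi_i^h$ for some $i$. By (14) and (17), the differential of $T$ at $\varphi_i^h$ has norm at most $\rho$ for the Dirichlet scalar product. For any $\rho'\in(\rho,1)$, the map $T$ therefore reduces the distance to $\varphi_i^h$ by a factor $\rho'$ in a neighborhood of this point. This gives both the attraction and the rate. □

**Remark 6.3.** In the situation of 2/, the exponential alternative of [20, Theorem 6.4] holds for almost every initial guess. Our bound on the rate is asymptotic: we do not estimate the number of iterations needed to reach the neighborhood of $\varphi^h$ used in the proof.
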